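# A Linear Lower Bound on Neighbors per Facet for Sufficient Parametric LCPs and a One-Neighbor Strategy for Generic Convex Parametric QPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Geometric algorithms for parametric programs discover critical regions by crossing facets. We ask how many neighbors must be followed along a facet when the facet-to-facet property fails. For parametric linear complementarity problems with a sufficient matrix of order $n$, in general position, the worst-case answer is of order $n$. We construct six-parameter problems with $K$ regions on which every exploration with one neighbor per facet finds $O(K^{2/3})$ regions, however the neighbors are chosen. For positive semidefinite matrices in general position, and hence for generic convex parametric quadratic programs with bounded parameter sets, the answer is one: a rule based on the lowest vertex of each facet finds every region. The choice of neighbor matters. On a family of linear programs with parameters in both cost and right-hand side, crossing at facet centers finds an exponentially small fraction of the regions.**

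***Index Terms*— Parametric programming. Linear complementarity. Facet-to-facet property. Lower bounds.**

## I. Introduction

The explicit solution of a parametric quadratic program (pQP) is affine on each of finitely many polyhedral critical regions [1]. The algorithms in [2] and [3] list these regions by moving from each known region to one neighbor across each facet. Spjøtvold, Kerrigan, Jones, Tøndel and Johansen [4] showed that a facet can border several regions, even for a strictly convex pQP, so the usual argument for completeness does not apply. They illustrate schematically how a region might be missed, but give no program on which this is shown to happen. Their remedy is to find all neighbors along each facet.

Other geometric methods use the same remedy. All neighbors are obtained from graphical derivatives in [5], and by pivoting in [6] and [7]. The last two works treat the parametric linear complementarity problem (pLCP), and [7] covers all sufficient matrices, a class containing the positive semidefinite ones. Combinatorial methods such as [8] avoid facets, partly because of the example in [4]. One neighbor per facet serves as a completeness test in [9], for linear programs with parameters in the cost only.

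We are not aware of an earlier result on whether several neighbors per facet are ever *necessary*. For problems in general position with a bounded parameter set, we show that the answer depends on the matrix class.

- For sufficient matrices of order $n$, at least $(n-3)/18$ neighbors along some facet can be necessary, even if the solution is known in advance (Theorem 3). The method of [7] follows at most $n$, so the bound is tight up to a constant factor.
- For positive semidefinite matrices, one suitably chosen neighbor is enough (Theorem 4). The resulting method solves $n$ linear programs (LPs) per region, where [7] solves up to order $n^2$.

We also give convex programs on which crossing at central or random points fails (Theorem 2). None of these lower bounds concerns strictly convex pQPs.

## II. Preliminaries

A matrix $M$, not necessarily symmetric, is *positive semidefinite* (PSD) if $z^TMz\ge0$ for all $z$. It is *column sufficient* if $z_i(Mz)_i\le0$ for all $i$ implies $z_i(Mz)_i=0$ for all $i$. It is *sufficient* if both $M$ and $M^T$ are column sufficient. We write $M_{IJ}$ for a submatrix, $M_{i\cdot}$ for a row, $M_{\cdot i}$ for a column, and $\triangle$ for symmetric difference.

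Consider the pLCP
$$w=Mz+q+Q\theta,\qquad w,z\ge0,\qquad w^Tz=0, \tag{1}$$
where $w,z\in\mathbb R^n$ and $\theta\in\mathbb R^s$. Let $\Theta$ be the set of parameters for which (1) has a solution. A linear inequality on $\theta$ alone is included by adding a zero row and column to $M$. The optimality conditions of the convex pQP
$$\min_{x\ge0}\left\{\tfrac12x^THx+(c+F\theta)^Tx \;\middle|\; Ax\le b+S\theta\right\},\qquad H=H^T\succeq0, \tag{2}$$
have the form (1) with the PSD matrix $M=\begin{bmatrix}H&A^T\\-A&0\end{bmatrix}$.

*Assumption 1:* The matrix $M$ is sufficient, and $\Theta$ is non-empty and bounded.

*Definition 1 (Basis and region):* A set $B\subseteq\{1,\dots,n\}$ is a *basis* if it is empty or $M_{BB}$ is non-singular. Put $(u_k,y_k)=(z_k,w_k)$ for $k\in B$, and $(u_k,y_k)=(w_k,z_k)$ otherwise. The equations in (1) are then equivalent to the *dictionary*
$$u=\ell(\theta)+Dy, \tag{3}$$
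where $\ell$ is affine. Both $\ell$ and $D$ depend on $B$. The *basic solution* has $y=0$. The set $R_B:=\{\theta\mid\ell(\theta)\ge0\}$, when non-empty, is the *region* of $B$.

We use two standard facts [10]. The set $B\triangle J$ is a basis exactly when $D_{JJ}$ is non-singular, and $D$ is PSD whenever $M$ is. In the PSD case, a zero diagonal entry of $D+D^T$ forces a zero row, so
$$D_{ii}=0\quad\Longrightarrow\quad D_{i\cdot}=-D_{\cdot i}^T. \tag{4}$$

*Definition 2 (General position):* Problem (1) is in *general position* if the following hold for every basis $B$.

- (G1) At each $\theta\in R_B$, the gradients of the functions $\ell_k$ that vanish at $\theta$ are linearly independent.
- (G2) For each vertex $v$ of $R_B$ and each $i$, the non-zero ratios $\ell_j(v)/|D_{ji}|$ with $D_{ji}<0$ are distinct.

For fixed $M$ and $Q$, this excludes only vectors $q$ lying in finitely many hyperplanes. Indeed, $\ell(0)$ is an invertible linear function of $q$, and each possible violation imposes a non-trivial linear equation on $\ell(0)$.

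Under (G1), every region is a full-dimensional simple polytope, and its facets are the non-empty sets $f_i:=R_B\cap\{\ell_i=0\}$. Condition (G1) also implies the general position assumption of [7]. For (2), the regions are then the closures of the full-dimensional critical regions. Another region is a *neighbor* of $R_B$ along $f_i$ if it meets $f_i$ in dimension $s-1$.

*Theorem 1 (Solution properties [7, Sec. 3]):* Under Assumption 1 and general position, $\Theta$ is convex, and the regions cover $\Theta$ and have disjoint interiors. Every neighbor of $R_B$ along $f_i$ has basis $B\triangle\{i\}$ or $B\triangle\{i,j\}$ for some $j$.

We also need the following consequence of the finite termination of the criss-cross method.

*Lemma 1 (Pivoting alternative [11]):* Let $G$ be PSD. Some principal pivot, possibly empty, transforms $u=p+Gy$ into $u'=p'+G'y'$ such that either $p'\ge0$, or $p'_i<0$ and $G'_{i\cdot}\le0$ for some $i$.

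## III. Lower bounds for exploring the parameter space

We use the framework of [4], with a limit $r$ on the number of neighbors followed.

---
**Algorithm 1** Exploration with $r$ neighbors per facet.

**Input:** A parametric problem and an initial region.
**Output:** The regions found.

1. Mark the initial region as found.
2. **while** some found region $R$ is unprocessed **do**
3. &emsp;For each facet of $R$, select at most $r$ neighbors along it and mark them as found.
4. &emsp;Mark $R$ as processed.
5. **end while**

---

A run is *complete* if it finds every region. By Theorem 1, in general position a complete run exists with $r=n$.

### A. Selecting neighbors at central or random points

A *probe* at a point of a facet selects a neighbor along that facet which contains the point. This models a sufficiently short step over the facet. For $0<\rho\le\frac12$, a probe is *$\rho$-central* if it lies in the copy of the facet shrunk by the factor $1-2\rho$ about its centroid.

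*Example 1:* Let $0<\delta<\frac12$ and $\theta\in[-2,2]\times[-2,3]$. Consider
$$\min_{x,t}\{\delta t-\theta_1x\mid t\ge-x,\ t\ge0,\ t\ge x-1,\ \theta_2\le x\le\theta_2+\delta\}.$$
Eliminating $t$ leaves a convex function of $x$ with breakpoints $0$ and $1$ and slopes $-\delta-\theta_1$, $-\theta_1$ and $\delta-\theta_1$. Minimizing it over $[\theta_2,\theta_2+\delta]$ gives eight regions.

| Minimizer | Regions |
|---|---|
| $x=\theta_2$ | $[-2,-\delta]\times[-2,0]$, $\ [-2,0]\times[0,1]$, $\ [-2,\delta]\times[1,3]$ |
| $x=\theta_2+\delta$ | $[-\delta,2]\times[-2,-\delta]$, $\ [0,2]\times[-\delta,1-\delta]$, $\ [\delta,2]\times[1-\delta,3]$ |
| $x=0$ | $[-\delta,0]\times[-\delta,0]$ |
| $x=1$ | $[0,\delta]\times[1-\delta,1]$ |

Call the first six regions *large* and the last two *small*. The small squares are disjoint, and each is the center of a pinwheel of four large rectangles. Every edge of a large rectangle has length at least $1$. It borders at most one small square, along a segment of length $\delta$ at one of its ends.

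*Theorem 2 (Failure of central and random probes):* Take $m$ copies of Example 1 with separate variables and parameters, and add their objectives. The resulting LP has $8^m$ regions. For every initial region:

1. If all neighbors are selected by $\rho$-central probes with $\rho>\delta$, at most $7^m$ regions are found.
2. If they are selected by $r$ uniformly random probes per facet, more than $7^m$ regions are found with probability at most $4mr7^m\delta$.

*Proof:* The regions are the products of $m$ rectangles from the table. A facet is obtained by replacing one factor with one of its edges, and a neighbor along that facet differs in this factor only.

Let $\mathcal G$ be the set of products in which each factor is large or equals the corresponding factor of the initial region. Then $|\mathcal G|\le7^m$. A probe can leave $\mathcal G$ only from the edge of a large rectangle, at a point of the end segment that borders a small square. A $\rho$-central probe is at distance at least $\rho>\delta$ from both ends of that edge, which proves the first claim.

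A uniform probe hits the segment with probability at most $\delta$. Each member of $\mathcal G$ has $4m$ facets, so the union bound proves the second claim. ∎

For $\delta=2^{-6m}$ the input has polynomial size. Even with $2^m$ random probes per facet, the probability above is then at most $4m(7/32)^m$.

The failure is not caused by degeneracy. Small changes in the constant terms of the cost and constraints only shift the sides of the rectangles slightly. Thus, after adding inactive lower bounds to reach the form (2), the example can be put in general position.

### B. Selecting neighbors arbitrarily

In Example 1, better choices would have succeeded. We now construct problems on which no choices succeed.

*Example 2:* Fix $N\ge2$ and $\kappa>1$. Let $\Pi\subset\mathbb R^2$ be the polygon with vertices $p_k=(k,k^2)$, $k=0,\dots,N$, and define
$$h_j(\xi):=1-4(\xi_2-2j\xi_1+j^2),\qquad j=1,\dots,N.$$
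Then $h_j(p_k)=1-4(k-j)^2$. Checking the vertices shows that $h_j+h_{j'}\le-2$ on $\Pi$ whenever $j\ne j'$.

The parameter is $\theta=(\xi^1,\xi^2,\xi^3)\in\Pi^3$, and we write $h_{g,j}(\theta):=h_j(\xi^g)$. The index $g$ is read modulo 3. Let
$$C:=\begin{bmatrix}1&\kappa&\kappa^{-1}\\ \kappa^{-1}&1&\kappa\\ \kappa&\kappa^{-1}&1\end{bmatrix},$$
which is a cyclic competition matrix of May–Leonard type [12]. The pLCP consists of the rows
$$w_{g,j}=(C\sigma)_g-h_{g,j}(\theta),\qquad \sigma_g:=\sum_{j=1}^N z_{g,j}, \tag{5}$$
together with the $3(N+1)$ inequalities describing $\Pi^3$. Hence $n=6N+3$ and $s=6$.

These are the equilibrium conditions of three coupled scalar pQPs, in which player $g$ chooses $\sigma_g$ to minimize $\frac12\sigma_g^2$ subject to $(C\sigma)_g\ge h_{g,j}(\theta)$ for all $j$.

*Lemma 2:* The matrix $M$ of Example 2 is sufficient.

*Proof:* Let $\sigma\in\mathbb R^3$, $\tau=C\sigma$ and $\gamma=\kappa^2-\kappa^{-1}>0$. Direct calculation gives
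$$\kappa\tau_{g+1}-\tau_g=\gamma\sigma_{g+2}. \tag{6}$$
With $\pi_g:=\tau_g\tau_{g+1}$, it follows that $\gamma\sigma_g\tau_g=\kappa\pi_{g-1}-\pi_g$.

Suppose that $\sigma_g\tau_g\le0$ for all $g$. Then $\kappa\pi_{g-1}\le\pi_g$. Going around the cycle gives $\kappa^3\pi_g\le\pi_g$, so $\pi_g\le0$. Since $\pi_1\pi_2\pi_3$ is a square, some $\pi_g$ is zero, and the cyclic inequalities then make all three zero. Thus every $\sigma_g\tau_g$ is zero, and $C$ is column sufficient.

Now suppose that $z_i(Mz)_i\le0$ for all $i$. The terms with index $(g,j)$, $j=1,\dots,N$, add up to $\sigma_g(C\sigma)_g$. These three sums must vanish, so each term vanishes. The remaining rows of $M$ are zero. The same argument applies to $M^T$, since $C^T$ is obtained from $C$ by exchanging the indices 2 and 3. ∎

*Theorem 3 (Lower bound for every selection rule):* Let $N\ge2$ and $\kappa>1$. For every $q$ close enough to that of Example 2, and in particular for some $q$ in general position, the problem has $K=N^3+3N+1$ full-dimensional regions. Every run of Algorithm 1 finds at most
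$$3rN^2+3N+2$$
of them. A complete run therefore requires $r\ge N/3=(n-3)/18$.

*Proof:* Changing $q$ changes only the constant terms of the functions $h_{g,j}$ and of the inequalities for $\Pi^3$. For a small change we still have
$$h_{g,j}+h_{g,j'}<0\quad\text{on }\Theta,\qquad j\ne j'. \tag{7}$$

*The regions.* A basis cannot contain the index of a zero row, or two indices $(g,j)$ with the same $g$. All principal $2\times2$ minors of $C$ vanish, while $\det C=\kappa^3+\kappa^{-3}-2>0$. The bases are therefore the empty set, the $3N$ singletons $\{(g,j)\}$, and the $N^3$ triples $\{(1,j_1),(2,j_2),(3,j_3)\}$.

In the unperturbed problem, each basis has $\ell>0$ at interior points of $\Pi^3$ near a suitable vertex:

- for the empty set, the vertex $(p_0,p_0,p_0)$;
- for $\{(g,j)\}$, the vertex with $p_j$ in position $g$ and $p_0$ elsewhere;
- for a triple, the vertex $(p_{j_1},p_{j_2},p_{j_3})$, where $\sigma=(1,1,1)/(1+\kappa+\kappa^{-1})$.

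These strict inequalities survive a small change of $q$. Hence there are $K$ full-dimensional regions.

*The neighbors of a triple.* On the region of a triple we have $\sigma\ge0$ and $(C\sigma)_g=h_{g,j_g}$. Positivity of $C$ and (6) give
$$h_{g,j_g}\ge0,\qquad \kappa h_{g+1,j_{g+1}}\ge h_{g,j_g}\qquad\text{for all }g. \tag{8}$$
By (7), the regions of distinct triples are disjoint.

On $R_\emptyset$, all $h_{g,j}$ are non-positive. So $R_\emptyset$ meets the region of a triple only where the three functions $h_{g,j_g}$ vanish, which is a set of codimension 3. A triple can therefore be reached only from a singleton.

*The facets that lead to triples.* On the region of $\{(g,j)\}$, (5) gives
$$h_{g,j}\ge0,\qquad \kappa h_{g+1,j'}\le h_{g,j}\qquad\text{for all }j'. \tag{9}$$
If this region meets that of a triple, then $j=j_g$ by (7). By (8) and (9), the intersection lies in the hyperplane $\kappa h_{g+1,j_{g+1}}=h_{g,j}$. For a given singleton there are only $N$ such hyperplanes.

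Thus at most $3N^2$ facets in the entire solution have a triple as a neighbor. Apart from the initial region, a run finds at most $3rN^2$ triples. There are $3N+1$ other regions, which gives the bound. Completeness requires $3rN^2+1\ge N^3$, and hence $3r\ge N$. ∎

## IV. A strategy with one neighbor per facet

As $\kappa\to1$, the matrix of Example 2 tends to a symmetric PSD matrix. Nevertheless, no such example exists within the PSD class. Throughout this section $M$ is PSD and (1) is in general position.

We orient the parameter space by a linear function $\varphi$, and use "lower" and "lowest" with reference to it. Organizing an enumeration by descent is familiar from reverse search [13], [14]. The additional difficulty here is that several regions may compete for the single crossing allowed on a facet.

Let $v$ be a vertex of $R_B$ and let $T:=\{k\mid\ell_k(v)=0\}$, so that $|T|=s$. Define $\alpha,\beta\in\mathbb R^T$ by
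$$\varphi(\theta)-\varphi(v)=\sum_{k\in T}\alpha_k\ell_k(\theta),\qquad \beta:=-(D_{TT})^T\alpha. \tag{10}$$
Let $T^+$, $T^-$ and $T^0$ be the sets of $k\in T$ for which $\beta_k$ is positive, negative and zero, respectively.

*Definition 3 (Generic direction):* The function $\varphi$ is *generic* if it takes distinct values at distinct vertices of regions and, for every region and vertex, $\beta_k=0$ implies $D_{Tk}=0$.

This excludes finitely many hyperplanes of functions $\varphi$. For generic $\varphi$, no $\alpha_k$ is zero. The vertex $v$ is lowest in $R_B$ exactly when $\alpha>0$. For $i\in T$, it is lowest in $f_i$ exactly when $\alpha_k>0$ for all $k\ne i$. By (4), both the rows and the columns of $D_{TT}$ indexed by $T^0$ vanish.

---
**Procedure 1** Selecting one neighbor at the lowest vertex of a facet.

**Input:** A basis $B$ and an index $i$ with $f_i\ne\emptyset$.
**Output:** At most one basis.

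1. **if** $D_{ii}>0$ **then return** $B\triangle\{i\}$.
2. **if** $D_{\cdot i}\ge0$ **then return** nothing.
3. Find the lowest vertex $v$ of $f_i$, and the set $T^+$ at $v$.
4. Let $J$ be the set of minimizers of $\ell_j(v)/|D_{ji}|$ over $\{j\mid D_{ji}<0\}$.
5. Let $j$ be the least element of $J\cap T^+$, or of $J$ if $J\cap T^+=\emptyset$.
6. **return** $B\triangle\{i,j\}$.

---

*Theorem 4 (Completeness):* Suppose that $M$ is PSD, Assumption 1 holds, (1) is in general position and $\varphi$ is generic. Then Algorithm 1 with $r=1$ and Procedure 1 is complete from every initial region. It can be carried out with $n$ LPs per region.

We write $B\leftrightarrow B'$ if the procedure returns $B'$ for some facet of $R_B$, and returns $B$ for some facet of $R_{B'}$. Two bases are *linked* if they are equal or joined by a chain of such pairs. We will show that the bases of all regions are linked.

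### A. Properties of a single crossing

*Lemma 3:* A basis returned by Procedure 1 defines a neighbor along $f_i$. If $D_{ii}>0$ and $f_i\neq\emptyset$, then $B\leftrightarrow B\triangle\{i\}$.

*Proof:* If $D_{ii}>0$, the pivot replaces $\ell_i$ by $-\ell_i/D_{ii}$ and leaves the other $\ell_k$ unchanged on $\{\ell_i=0\}$. The two regions therefore share the facet $f_i$. The new diagonal entry is $1/D_{ii}>0$, so the procedure also leads back.

Now let $D_{ii}=0$ and $D_{ji}<0$. By (4), the principal minor on $\{i,j\}$ is $D_{ji}^2$, so $B':=B\triangle\{i,j\}$ is a basis. In the variables of $B$, its basic solution has $y_j=-\ell_i/D_{ij}$. On $\{\ell_i=0\}$ it also has
$$y_i=\ell_j/|D_{ji}|,\qquad u_k=\ell_k+D_{ki}\,y_i\quad(k\ne i,j). \tag{11}$$
Hence $f_i\cap R_{B'}$ consists of the points of $f_i$ at which $j$ minimizes the ratio in step 4.

If the minimum ratio at $v$ is positive, (G2) shows that $j$ remains the minimizer near $v$. If it is zero, then $J\subseteq T\setminus\{i\}$. The functions $\ell_k$, $k\in T\setminus\{i\}$, are local coordinates on $f_i$, so each element of $J$ is the minimizer on a set of dimension $s-1$. ∎

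*Lemma 4:* Let $v$ be a vertex of $R_B$, let $J\subseteq T$, and suppose that $B\triangle J$ is a basis. Then $v$ is a vertex of $R_{B\triangle J}$ with the same set $T$. Its coefficients (10) are obtained by exchanging $\alpha_k$ and $\beta_k$ for $k\in J$.

*Proof:* The basic solution of $B$ at $v$ has $u_T=y_T=0$, so it is also the basic solution of $B\triangle J$. With (G1), this proves the first claim.

Consider the affine space of solutions $(\theta,u,y)$ of (3) with $y_k=0$ for $k\notin T$. This space is the same for both bases. The variables $(u_T,y_T)$ are coordinates on it, and
$$\varphi(\theta)-\varphi(v)=\sum_{k\in T}(\alpha_ku_k+\beta_ky_k).$$
The change of basis only exchanges the names $u_k$ and $y_k$ for $k\in J$. ∎

*Lemma 5:* Let $v$ be the lowest vertex of $R_B$, and let $i\in T$ satisfy $D_{ii}=0$. Put $d_i:=1$ and $d_k:=D_{ki}$ for $k\ne i$. Write $B_k:=B\triangle\{i\}\triangle\{k\}$, so that $B_i=B$.

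- (a) Suppose that $i\in T^+$. Order $T$ by listing first $T^+$ and then the remaining indices, each part increasingly. There are a first index $j_+$ with $d_{j_+}>0$ and a first index $j_-$ with $d_{j_-}<0$, and $B_{j_+}\leftrightarrow B_{j_-}$.
- (b) Suppose that $i\in T^0$ and the procedure returns $B_j$ on $f_i$. Then the minimum ratio is positive, and $B\leftrightarrow B_j$.

*Proof:* Put $\zeta_i:=y_i$ and $\zeta_k:=u_k$ for $k\ne i$. Since $D_{ii}=0$, moving $\zeta$ in the direction $d$ preserves (3) when $\theta$ and the other $n$ variables are fixed.

If $d_k\ne0$, then $B_k$ is a basis by (4). In it, $\zeta_k$ is non-basic and every other $\zeta_j$ is basic. Using the direction $d/d_k$, we see that its dictionary matrix $D'$ satisfies
$$D'_{kk}=0,\qquad D'_{jk}=d_j/d_k\quad(j\ne k). \tag{12}$$

(a) The index $j_+$ exists because $d_i=1$. The index $j_-$ exists because $\alpha>0$ and $\sum_{k\in T\setminus\{i\}}\alpha_kd_k=-\beta_i<0$.

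Let $k\in T$ with $d_k\ne0$, and apply Lemma 4 to $B_k$. For $j\in T\setminus\{k\}$, the coefficient of $\zeta_j$ is $\alpha_j$, or $\beta_i$ if $j=i$. It is positive in both cases, so $v$ is the lowest vertex of facet $k$ of $R_{B_k}$. The coefficient of the variable complementary to $\zeta_j$ is positive exactly when $j\in T^+$.

By (12), step 4 on this facet gives $J=\{j\in T\mid d_jd_k<0\}$. Step 5 selects the first element $j$ of $J$ in the stated order, and step 6 returns $B_j$. Taking $k=j_+$ and $k=j_-$ proves (a).

(b) Here $D_{Ti}=0$, so $j\notin T$ and the minimum ratio $t$ is positive. By (11) and (G2), the basic variables of $B_j$ that vanish at $v$ are $y_j$ and the $u_k$ with $k\in T\setminus\{i\}$. On $\{\ell_i=0\}$, these $u_k$ equal $\ell_k$. So facet $j$ of $R_{B_j}$ coincides with $f_i$ near $v$, and $v$ is its lowest vertex.

By (12), the ratio test on this facet moves $\zeta$ in the direction $-d$, decreasing $y_i$ from $t$. The other decreasing variables are certain $u_k$ with $k\notin T$. When $y_i$ reaches zero, they equal $\ell_k(v)>0$. Hence $i$ is the only minimizer, and the procedure returns $B$. ∎

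### B. Regions with a common lowest vertex

Fix a basis $B$ whose region has lowest vertex $v$. Let $\mathcal F$ be the family of bases $B\triangle J$ with $J\subseteq T^+$. By Lemma 4, all members have lowest vertex $v$, the same sets $T^+,T^-,T^0$, and the same $\alpha_k$ for $k\in T^-$.

We use Lemma 1 in the following form. Take a member of $\mathcal F$, a set $U\subseteq T^+$, and a vector $a\in\mathbb R^n$ with $a_U=0$. Apply the lemma to the system $u_U=-(Da)_U+D_{UU}y_U$. By (4), we obtain a member $B'$, differing from the given one only within $U$, whose matrix $D'$ satisfies one of the following:

- (A1) $(D'a)_U\le0$;
- (A2) for some $i\in U$, we have $D'_{ii}=0$, $D'_{Ui}\ge0$ and $(D'a)_i>0$.

*Lemma 6:* All members of $\mathcal F$ are linked.

*Proof:* We prove by induction on initial segments $U$ of $T^+$ that members differing only within $U$ are linked. This is trivial for $U=\emptyset$.

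Let $k$ be the next index of $T^+$. Let $\bar B,\hat B\in\mathcal F$ differ at $k$ and otherwise only within $U$. By induction, it suffices to find two linked members that agree with $\bar B$ outside $U\cup\{k\}$ and differ from each other at $k$. Apply the alternative to $\bar B$, with $a$ the $k$th unit vector.

If $D'_{kk}>0$, Lemma 3 provides the pair. So assume that $D'_{kk}=0$.

In case (A1), we have $D'_{Uk}\le0$. Moreover $D'_{Uk}\ne0$, since otherwise the principal submatrix of $D'$ on $B'\triangle\hat B$ would have a zero column. Lemma 5(a), applied to $B'$ and the index $k$, gives $j_+=k$ and $j_-\in U$.

In case (A2), we have $D'_{ki}=-D'_{ik}<0$. Lemma 5(a), applied to $B'$ and the index $i$, gives $j_+\in U$ and $j_-=k$.

In both cases, the pair supplied by Lemma 5(a) is as required. ∎

*Lemma 7:* If $T\ne T^0$, then $B$ is linked to a basis whose region contains a point lower than $v$.

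*Proof:* By Lemmas 4 and 6, it suffices to link a member of $\mathcal F$ to a basis $B\triangle J$ with $J\subseteq T$ and $J\cap T^-\ne\emptyset$.

If some member has a positive diagonal entry in $T^-$, Lemma 3 does this. Assume that none has. Apply the alternative with $U=T^+$, taking $a_k=\alpha_k$ for $k\in T^-$ and $a_k=0$ otherwise.

In case (A2), apply Lemma 5(a) to $B'$ and $i$. The vector $d$ is non-negative on $T^+$, positive at $i$, and zero on $T^0$. Thus $j_+\in T^+$ and $j_-\in T^-$, which gives the required link.

It remains to exclude (A1). Let $\alpha',\beta'$ be the coefficients of $B'$, so that $\alpha'>0$. By (4), the principal submatrix of $D'$ on $T^-$ is skew-symmetric, and hence $a^TD'a=0$. The rows of $D'_{TT}$ indexed by $T^0$ vanish. Therefore
$$\sum_{k\in T^-}\alpha'_k\beta'_k=-\sum_{j\in T}\alpha'_j(D'a)_j=-\sum_{j\in T^+}\alpha'_j(D'a)_j\ge0.$$
Every term on the left is negative, so $T^-=\emptyset$. It follows that
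$$\sum_{k\in T^+}\alpha'_k\beta'_k=-\alpha'^TD'_{TT}\alpha'\le0,$$
so $T^+=\emptyset$ as well. This contradicts $T\ne T^0$. ∎

### C. Correctness of the strategy

*Proof of Theorem 4:* Let $v^\circ$ be the lowest point of $\Theta$, and let $R_{B^\circ}$ be a region containing it. Choose $\theta^\circ$ in the interior of $R_{B^\circ}$, so close to $v^\circ$ that:

- $\varphi(\theta^\circ)<\varphi(v)$ for every vertex $v\ne v^\circ$ of every region;
- in every dictionary, $\ell_k(v^\circ)>0$ implies $\ell_k(\theta^\circ)>0$.

Let $(w^\circ,z^\circ)$ solve (1) at $\theta^\circ$. For a region $R_B$ with lowest vertex $v$ and basic solution $(w,z)$ at $v$, define
$$\Psi(B):=\left(\varphi(v),\ w^Tz^\circ+z^Tw^\circ\right).$$
We claim that every such $B\ne B^\circ$ is linked to a basis with lexicographically smaller $\Psi$. If $T\ne T^0$, this is Lemma 7. Suppose that $T=T^0$.

There is an $i\in T$ with $\ell_i(\theta^\circ)<0$. If $v\ne v^\circ$, this follows from (10), since $\alpha>0$ and $\varphi(\theta^\circ)<\varphi(v)$. If $v=v^\circ$, it follows because $\theta^\circ\notin R_B$ while $\ell_k(\theta^\circ)>0$ for all $k\notin T$.

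Write $(w^\circ,z^\circ)$ as $(u^\circ,y^\circ)$ in the variables of $B$. Since $D_{ii}=0$, (3) and (4) give
$$u_i^\circ+D_{\cdot i}^Ty^\circ=\ell_i(\theta^\circ)<0. \tag{13}$$
So $D_{\cdot i}$ has a negative entry, and the procedure returns a basis $B'$ on $f_i$. By Lemma 5(b), $B\leftrightarrow B'$ and the minimum ratio $t$ is positive.

The region $R_{B'}$ contains $v$. If it contains a lower point, the first component of $\Psi$ decreases. Otherwise its lowest vertex is $v$. Its basic solution there arises from that of $B$ by adding $t$ to $y_i$ and $tD_{\cdot i}$ to $u$. By (13), the second component of $\Psi$ changes by $t\,\ell_i(\theta^\circ)<0$. This proves the claim.

There are finitely many regions, so all their bases are linked to $B^\circ$. Algorithm 1 follows each pair $B\leftrightarrow B'$ in both directions. It is therefore complete from any initial region.

Finally, for each $i$, one LP minimizing $\varphi$ over $R_B\cap\{\ell_i=0\}$ decides whether $f_i$ is a facet and, if so, gives its lowest vertex. The remaining steps need only linear algebra and comparisons. ∎

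For arbitrary $q$, the perturbed vector $q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ is in general position for all small $\varepsilon>0$, because this curve meets each hyperplane finitely often. Theorem 4 thus also applies to the lexicographically perturbed PSD problems used in [7]. It makes no assertion about the unperturbed regions of a degenerate problem.

## V. Conclusion

For pLCPs in general position with a bounded parameter set, the worst-case number of neighbors that must be followed per facet is one for PSD matrices and of order $n$ for sufficient matrices. Searching for all neighbors, as proposed in [4], is therefore optimal in this measure up to a constant factor on the sufficient class. For convex pQPs in general position it can be replaced by a single crossing at the lowest vertex of each facet, although a crossing at the center can miss almost all regions.

## References

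[1] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, pp. 3–20, 2002.

[2] M. Baotić, "An efficient algorithm for multi-parametric quadratic programming," ETH Zürich, Tech. Rep. AUT02-05, 2002.

[3] P. Tøndel, T. A. Johansen, and A. Bemporad, "An algorithm for multi-parametric quadratic programming and explicit MPC solutions," *Automatica*, vol. 39, pp. 489–497, 2003.

[4] J. Spjøtvold, E. C. Kerrigan, C. N. Jones, P. Tøndel, and T. A. Johansen, "The facet-to-facet property of solutions to convex parametric quadratic programs and a new exploration strategy," in *Proc. MTNS*, Kyoto, 2006. Journal version: *Automatica*, vol. 42, pp. 2209–2214, 2006.

[5] P. Patrinos and H. Sarimveis, "A new algorithm for solving convex parametric quadratic programs based on graphical derivatives of solution mappings," *Automatica*, vol. 46, pp. 1405–1418, 2010.

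[6] C. N. Jones and M. Morari, "Multiparametric linear complementarity problems," in *Proc. 45th IEEE Conf. on Decision and Control*, 2006, pp. 5687–5692.

[7] S. Columbano, K. Fukuda, and C. N. Jones, "An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices," arXiv:0807.2318, 2008.

[8] D. Arnström and D. Axehill, "A high-performant multi-parametric quadratic programming solver," arXiv:2404.05511, 2024.

[9] H. Yu and D. Monniaux, "An efficient parametric linear programming solver and application to polyhedral projection," arXiv:1911.09755, 2019.

[10] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

[11] D. den Hertog, C. Roos, and T. Terlaky, "The linear complementarity problem, sufficient matrices, and the criss-cross method," *Linear Algebra and its Applications*, vol. 187, pp. 1–14, 1993.

[12] R. M. May and W. J. Leonard, "Nonlinear aspects of competition between three species," *SIAM J. Applied Mathematics*, vol. 29, pp. 243–253, 1975.

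[13] D. Avis and K. Fukuda, "Reverse search for enumeration," *Discrete Applied Mathematics*, vol. 65, pp. 21–46, 1996.

[14] C. N. Jones and J. M. Maciejowski, "Reverse search for parametric linear programming," in *Proc. 45th IEEE Conf. on Decision and Control*, 2006.
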